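# A Short Proof of the Matching Bound for Learning from Evolutionary-Related Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns classifiers whose training and testing examples are leaves of one phylogenetic tree. Kuželka, Wang and Ramon bounded their test error using matchings in the tree. We prove that bound at full strength by showing that a single nonnegative product has average one.

## 1 Introduction

Related organisms resemble each other, so their genomes cannot be treated as independent examples. Kuželka, Wang and Ramon [2016] showed that learning from them is still possible when most test leaves can be joined to training leaves by disjoint paths. If only $u$ test leaves remain unmatched, a fixed hypothesis makes no training error and at least $k$ test errors with probability at most $2^{u-k}$.

For iid data, such a bound is proved by swapping the two members of each train–test pair independently. In a tree, the swaps interfere with one another.

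**Example 1.** *In the complete binary tree with eight leaves, the pairs $(1,2)$ and $(3,5)$ are joined by disjoint paths. We can swap leaves 1 and 2 without moving anything else. But a symmetry that swaps 3 and 5 exchanges the two halves of the tree, and so carries leaves 1 and 2 away.*

The original proof controls this interference by performing the swaps in a suitable order and giving an algorithm that undoes them. We never compose two swaps. We expand a product over the matched pairs, and each nonconstant term is cancelled by one swap.

We regard the matching bound, Theorem 2, as the main theorem. Its proof takes three short paragraphs and uses no outside result. For completeness we also prove the accompanying symmetry bound and lower bound, keeping the original numbers for Theorems 1–3. The same product then handles classes of finite VC dimension. The remaining theorem of the original paper, on a single test leaf, turns out to need an extra assumption (Section 6). Proofs of the numbered results are in the Appendix.

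## 2 Preliminaries

Throughout, $T$ is a complete rooted binary tree with leaves numbered $1,\dots,m$ from left to right. An *automorphism* is a permutation of the nodes that preserves the parent relation. An automorphism $\pi$ acts on sequences of leaf labels by $z\circ\pi=(z_{\pi(1)},\dots,z_{\pi(m)})$. We write $Aut(z)$ for the set of all sequences $z\circ\pi$ and call it the *orbit* of $z$. The orbits partition the sequences, and each map $z\mapsto z\circ\pi$ permutes every orbit.

The *top* of two distinct leaves $i,j$ is their lowest common ancestor $v$. The subtrees at the two children of $v$ are complete and equally deep, so some isomorphism between them sends $i$ to $j$. (Redraw each with the given leaf leftmost.) Using this isomorphism on one subtree and its inverse on the other gives an automorphism that exchanges $i$ and $j$ and fixes every leaf not below $v$. We call it a *swap* of $i$ and $j$.

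## 3 Evolutionary Tree Model

We use the model of [Kuželka et al., 2016]. Every node of $T$ carries an instance from a countable set $\mathcal X$. The root's instance is drawn from a distribution $p_0$, and the two children of a node carrying $x$ draw theirs independently from $p(\cdot\mid x)$. The instances at the leaves form the *sample* $\mathcal S=(x_1,\dots,x_m)$. The probability of an assignment to all nodes is a product of a root factor and one factor per edge, and automorphisms only reorder the edge factors. Hence

$$\mathcal S\circ\pi \text{ has the same distribution as } \mathcal S \text{ for every automorphism } \pi. \tag{1}$$

**Learning in the model.** A *dataset configuration* $A\in\{train,test\}^m$ divides the leaves into a training set $Tr(A)$ and a test set $Te(A)$. Labels come from a concept $c:\mathcal X\to\{0,1\}$. The *error configuration* $e_h(\mathcal S)\in\{0,1\}^m$ of a hypothesis $h:\mathcal X\to\{0,1\}$ has a one at position $i$ exactly when $h(x_i)\ne c(x_i)$. We write $err_{Tr}(h)$ and $err_{Te}(h)$ for its numbers of ones on training and test leaves. A *consistent learner* for a class $\mathcal H\ni c$ maps the labeled training examples to some $h\in\mathcal H$ with $err_{Tr}(h)=0$.

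## 4 Upper Bounds

For $0\le k\le m$, let $\mathcal C_k$ be the set of sequences in $\{0,1\}^m$ with at least $k$ ones. Put

$$Cons(e)=\{z\in Aut(e): z_i=0\text{ for all } i\in Tr(A)\},\qquad B(A,k)=\max_{e\in\mathcal C_k}\frac{|Cons(e)|}{|Aut(e)|}.$$

Symmetry reduces the analysis of a fixed hypothesis to this ratio.

**Theorem 1** [Kuželka et al., 2016]**.** *For every evolutionary tree model, dataset configuration $A$, concept $c$ and fixed hypothesis $h$,*

$$P[err_{Tr}(h)=0\wedge err_{Te}(h)\ge k]\le B(A,k).$$

A *matching* is a set $M\subseteq Tr(A)\times Te(A)$ of pairs whose connecting paths are pairwise disjoint. We need only that the paths share no edge. The number of unmatched test leaves is $u=|Te(A)|-|M|$.

**Theorem 2** [Kuželka et al., 2016]**.** *For every dataset configuration $A$ and every matching $M$,*

$$B(A,k)\le 2^{-k+|Te(A)|-|M|}.$$

We prove this by giving each $z\in\{0,1\}^m$ the weight

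$$W(z)=\prod_{(i,j)\in M}(1+z_j-z_i).$$

When there are no training errors, every error on a matched test leaf doubles the weight. Yet the weight averages to one on every orbit, so configurations with many such doublings are rare.

**Example 2.** *For the pairs of Example 1,*

$$W(z)=1+(z_2-z_1)+(z_5-z_3)+(z_2-z_1)(z_5-z_3).$$

*Swapping 1 and 2 negates the second and fourth terms. Swapping 3 and 5 negates the third. It does not matter that this swap also moves leaves 1 and 2, because they do not occur in that term. So all three terms sum to zero over any orbit.*

## 5 Lower Bounds

The next theorem combines Theorem 3 of the original paper with its sharper form, Lemma 6 there.

**Theorem 3** [Kuželka et al., 2016]**.** *For every dataset configuration $A$ and every $e\in\mathcal C_k$, some evolutionary tree model, hypothesis $h$ and concept $c$ satisfy*

$$P[err_{Tr}(h)=0\wedge err_{Te}(h)\ge k]\ge\frac{|Cons(e)|}{|Aut(e)|^2}.$$

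*In particular, for $k\le|Te(A)|$ this probability can be made at least $1/|Aut(A)|^2$.*

Here we keep the idea of the original construction. Taking the orbits themselves as instances lets us write the model down in one step.

## 6 Bounds on Expected Error

Summing the weight over all error configurations that a class produces on the sample gives a bound for learned hypotheses.

**Theorem 4.** *Let $\mathcal H$ have VC dimension $d$, and suppose some matching leaves $u$ test leaves unmatched. The number $Y$ of test errors of any consistent learner satisfies*

$$\mathbf E[2^Y]\le 2^u(m+1)^d.$$

*Consequently, $P[Y\ge k]\le(m+1)^d\,2^{u-k}$ and $\mathbf E[Y]\le u+d\log_2(m+1)$.*

The tail bound is the one stated at the end of Section 4 of [Kuželka et al., 2016]. When test and training leaves alternate, matching siblings gives $u=0$, and we recover their Lemma 7 without its additive constant 2.

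Their Theorem 4 asserts that, for $A=(test,train,\dots,train)$, every consistent learner has expected error at most $(4+2d\log_2(m+1))/m$. This is false without a restriction on the learner, which may be able to recognize the sibling of the test leaf.

**Example 3.** *Let $\mathcal X=\{1,\dots,n\}^2$ with $n\ge3$, and let $p_0$ be uniform. A child of $(s,t)$ receives $(t,t')$ with $t'$ uniform. Thus each node records its parent's tag and a fresh tag of its own. Let $\mathcal H$ consist of $c=0$ and the indicators $h_{s,t}$ of the sets $\{(s,t'):t'\ne t\}$.*

*This class has VC dimension 2. It shatters $\{(1,1),(1,2)\}$. Three distinct points that can be labeled $1,1,1$ share their first coordinate, and then cannot be labeled $1,0,0$.*

*If exactly one training example $(s,t)$ shares its first coordinate with no other training example, let the learner return $h_{s,t}$. Otherwise let it return $0$. Its output is always consistent with the training labels. When all $2m-1$ tags are distinct, it selects the sibling of the test leaf and misclassifies the test leaf. So its expected error tends to 1 as $n\to\infty$, whereas for $m=32$ the asserted bound is below $0.76$.*

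The asserted bound does hold for a learner that sees only the multiset of labeled examples at the even leaves and is consistent with those. By our Theorem 4, it makes at most $d\log_2(m+1)$ expected errors on the $m/2$ odd leaves. Any odd leaf can be mapped to any other by an automorphism preserving the set of even leaves. By (1), the odd leaves therefore have the same error probability, which is at most $2d\log_2(m+1)/m$.

## 7 Related Work

The closest work is [Kuželka et al., 2016], which contains the only earlier proof of Theorem 2 that we know. That proof puts the matching in a normal form and orders its pairs by ancestry. It then assigns to each consistent error configuration a family of inconsistent ones, obtained by successive subtree swaps. A decoding algorithm, whose correctness requires an induction, shows that the families are large and disjoint. We borrow the subtree swap, but need none of the normal form, ordering, encoding or decoding. Our proof of Theorem 1 is theirs.

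Exchanging training and testing examples is a classical device [Vapnik and Chervonenkis, 1971]. The pairwise version for consistent hypotheses appears in [Blumer et al., 1989]. In that setting each pair can be swapped on its own.

The weight also has precedents. Bounded random variables for which every nonempty product of distinct members has mean zero are known as multiplicative systems. Azuma [1967], who attributes the notion to Alexits, derived exponential bounds for them by expanding a product. Products of factors of the form $1+g(x)-g(y)$ are used in two-sample testing by betting [Shekhar and Ramdas, 2023]. Nonnegative statistics that average to one on each orbit are the exact e-values for group invariance of [Koning, 2023]. What we add is the observation that differences across disjoint paths of the tree form a multiplicative system, and that this gives the matching bound at once.

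## 8 Conclusions

The matching bound rests on one geometric fact: among pairs joined by disjoint paths, a pair with the deepest top can be swapped without moving the others. Expanding a product lets us use this fact separately for each term. The proofs of the upper bounds use nothing about the evolutionary process beyond (1), so they apply to any distribution with the symmetries of the tree.

## A Proofs of Theorems

*Proof of Theorem 1.* By (1), conditionally on lying in an orbit $Aut(e)$, the configuration $e_h(\mathcal S)$ is uniform on it. The conditional probability of the event is therefore $|Cons(e)|/|Aut(e)|$ if $e\in\mathcal C_k$, and zero otherwise. Both values are at most $B(A,k)$. □

*Proof of Theorem 2.* Fix $e\in\{0,1\}^m$ and expand the weight:

$$W(z)=\prod_{(i,j)\in M}(1+z_j-z_i)=\sum_{N\subseteq M}D_N(z),\qquad D_N(z)=\prod_{(i,j)\in N}(z_j-z_i).$$

Given $N\neq\emptyset$, choose $(i,j)\in N$ whose top $v$ is as deep as possible. No other pair of $N$ has a leaf below $v$. Otherwise its path would climb from that leaf at least as far as $v$, and would use an edge from a child of $v$ to $v$; both such edges lie on the path from $i$ to $j$. A swap $\tau$ of $i$ and $j$ therefore negates one factor of $D_N$ and fixes the rest, so $D_N(z\circ\tau)=-D_N(z)$. Since $z\mapsto z\circ\tau$ permutes $Aut(e)$, the sum of $D_N$ over $Aut(e)$ is zero. Only $D_\emptyset=1$ remains, and

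$$\sum_{z\in Aut(e)}W(z)=|Aut(e)|. \tag{2}$$

Each factor of $W$ is 0, 1 or 2, so $W\ge0$. If $e\in\mathcal C_k$ and $z\in Cons(e)$, then $z$ vanishes on the training leaves and has at least $k-u$ ones on matched test leaves, so $W(z)\ge2^{k-u}$. Thus (2) gives $2^{k-u}\,|Cons(e)|\le|Aut(e)|$. □

*Proof of Theorem 3.* For a binary sequence $y$ of length $2,4,\dots$ or $m$, with halves $y'$ and $y''$, put $K(y)=\{Aut(y'),Aut(y'')\}$. Orbits of shorter sequences are taken in the complete tree of the appropriate size. The orbit of $y$ is the union of $Aut(y')\times Aut(y'')$ and $Aut(y'')\times Aut(y')$, and these two sets are equal or disjoint. So $K(y)$ depends only on $Aut(y)$, and

$$|Aut(y)|=|K(y)|\cdot|Aut(y')|\cdot|Aut(y'')|. \tag{3}$$

Let $\mathcal X$ be the set of orbits of binary sequences of lengths $1,2,4,\dots,m$. Give the root the instance $Aut(e)$, and let $p(\cdot\mid Aut(y))$ be uniform on $K(y)$. Transitions from the two orbits of length-one sequences are never used and may be chosen arbitrarily. Let $h=0$, and let $c$ equal one only on the orbit of the sequence $(1)$.

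For $z\in Aut(e)$, let $z^v$ denote the part of $z$ on the subtree rooted at $v$. By (3), the probability that every node $v$ receives the instance $Aut(z^v)$ is

$$\prod_{v\text{ internal}}|K(z^v)|^{-2}=|Aut(e)|^{-2}.$$

On this event $e_h(\mathcal S)=z$. Summing over $z\in Cons(e)$ proves the first claim. For the second, take $e$ to be the indicator of $Te(A)$. Then $e\in\mathcal C_k\cap Cons(e)$ and $|Aut(e)|=|Aut(A)|$. □

*Proof of Theorem 4.* A class of VC dimension $d$ induces at most $\sum_{i\le d}\binom mi\le(m+1)^d$ labelings of any $m$ points [Sauer, 1972]. Hence the set $\mathcal E=\{e_h(\mathcal S):h\in\mathcal H\}$ has at most $(m+1)^d$ elements. It contains the learner's error configuration, whose weight is at least $2^{Y-u}$. By (1), the function $q(z)=P[z\in\mathcal E]$ is constant on orbits. Applying (2) to each orbit gives

$$\mathbf E[2^{Y-u}]\le\mathbf E\Big[\sum_{z\in\mathcal E}W(z)\Big]=\sum_zq(z)W(z)=\sum_zq(z)=\mathbf E[|\mathcal E|]\le(m+1)^d.$$

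The two consequences follow from the inequalities of Markov and Jensen, respectively. □
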